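# Pontryagin's Principle for Unbounded Initial Controls of Semilinear Parabolic Equations: Counterexamples and a Sharp Growth Condition.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the Pontryagin principles of Raymond and Zidani extend to initial controls in $L^\sigma(\Omega)$, where $\Omega\subset\mathbb R^N$ and $1\le\sigma<\infty$. They remain true when the state derivatives of the running costs grow at most like $\exp(C|y|^{2\sigma/N})$. For every superpolynomial growth rate which admits no such bound, we construct a counterexample for the heat equation. Its unique optimal control is smooth away from one point, its adjoint state is zero, and the principle for the initial control fails almost everywhere. We also give counterexamples, with unbounded optimal states, for boundary controls in $L^{N+1}$ and for distributed controls in $L^{N/2+1}$ acting on a subdomain.

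**Keywords.** Optimal control, initial controls, semilinear parabolic equations, Pontryagin's minimum principle, Lavrentiev phenomenon.

## 1 Introduction.

This paper is concerned with the limits of a theorem of Raymond and Zidani [12]. For semilinear parabolic equations in dimension $N$, they obtain three decoupled minimum principles. The distributed control lies in $L^q$ with $q>N/2+1$, and the boundary control in $L^r$ with $r>N+1$. Only the initial control has to be bounded. Since the equation turns any integrable initial datum into a state which is bounded at positive times, one may suspect this last restriction to be technical.

We show that it is not, and we find the condition under which it can be removed. For initial controls in $L^\sigma(\Omega)$, the critical growth of the running costs with respect to the state is
$$\exp\big(C|y|^{2\sigma/N}\big).$$
Up to this growth, whatever $C$, the three principles hold, with no new condition on the nonlinear terms of the equation (Theorem 2.2). For every superpolynomial growth not of this order, the initial principle can fail almost everywhere (Theorem 2.1).

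Here is an explicit case. Let $0\in\Omega\subset\mathbb R^2$, let $y_w$ solve the heat equation with Neumann condition and initial value $w$, and let $y_d$ correspond to $w_d(x)=|x|^{-2/3}$. For $\kappa$ large, the only minimizer in $L^2(\Omega)$ of
$$\kappa\int_Q e^{y_w^4}\,\frac{(y_w-y_d)^2}{1+(y_w-y_d)^2}\,dxdt+\int_\Omega w^2\,dx$$
is $w_d$. The adjoint state vanishes, so Pontryagin's principle would give $w_d=0$.

The exponent comes from comparing two rates. The state issued from an $L^\sigma$ datum is $o(t^{-N/(2\sigma)})$ as $t\to0$. A perturbation of the datum made away from its singularities reaches them with size $e^{-c/t}$. Above the critical growth, the cost detects such a signal, and a single singular point can determine the control in the whole domain.

The state-constrained theories of [2] and [13] work with bounded states. Casas and Wachsmuth [4] allow distributed controls in $L^2$, for a quadratic cost and a fixed bounded initial datum, and prove that optimal controls are bounded. Initial controls in spaces of measures are treated in [3], [9] for linear equations and terminal observations. The closest positive result that we know is that of Castro, De los Reyes and Neitzel [5]. It concerns data assimilation for semilinear equations, and relies on the differentiability of the control-to-state mapping in $L^\sigma$ for $\sigma$ large enough. In our setting the cost need not even be finite near the optimal control: $\int_Q|y_w|^m$ is already infinite for some $w\in L^\sigma(\Omega)$ when $m>\sigma(N+2)/N$.

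Our counterexamples borrow from Manià [10] the idea of multiplying a large weight by a factor which vanishes along a singular trajectory. Ball and Mizel [1] showed that singular minimizers of regular one-dimensional problems can violate the weak Euler equation. In their examples the equation still holds outside a closed null set. Here the singular set is one point, and the necessary condition fails everywhere else.

We use two other known devices. The first is the study of a heat semigroup as a holomorphic function of $1/t$, as in Coulhon and Sikora [6]. The second is the use of maximal functions, sawtooth regions and the Marcinkiewicz integral, as in the boundary theory of harmonic functions [14].

## 2 Definition of the problem. Main results.

As in [12], $\Omega\subset\mathbb R^N$ ($N\ge2$) is a bounded open set with boundary $\Gamma$ of class $C^{2,\beta}$, and $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)$ is uniformly elliptic with $a_{ij}=a_{ji}\in C^{1,\beta}(\overline\Omega)$. We suppose that $\Omega$ is connected. Except in Theorem 2.3 b), c), the exponents satisfy
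$$q>N/2+1,\qquad r>N+1,\qquad 1\le\sigma<\infty,\qquad\text{and we set}\quad\gamma=2\sigma/N .$$

### 2.1 Notation.

For $0\le\tau<T$ we write $Q_\tau=\Omega\times]\tau,T[$ and $\Sigma_\tau=\Gamma\times]\tau,T[$, with $Q=Q_0$ and $\Sigma=\Sigma_0$. We set $W(\tau,T)=L^2(\tau,T;H^1(\Omega))\cap H^1(\tau,T;(H^1(\Omega))')$. The norm of $L^l(X)$ is $\|\cdot\|_{l,X}$, and $|E|$ is the measure of $E$. The letters $K$ and $c$ denote positive constants which may change from line to line.

### 2.2 State equation.

The state equation is
$$\frac{\partial y}{\partial t}+Ay+f(x,t,y,u)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+g(s,t,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=w .\tag{1}$$
By a *solution* of a parabolic problem on $Q_\tau$ with initial value in $L^1(\Omega)$, we mean a function of $C([\tau,T];L^1(\Omega))\cap C(\overline\Omega\times]\tau,T])$ which takes this initial value and is a weak solution in $W(\tau',T)$ for every $\tau'>\tau$.

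The functions $f,g$, and $F,G,\ell$ below, are measurable in the space and time variables, continuous in the state and the control, and of class $C^1$ in the state. We fix nondecreasing functions $\eta,\zeta:\mathbb R^+\to[1,\infty[$, constants $C_0\le0\le m_1$, and functions $M_1\in L^q(Q)$, $M_2\in L^r(\Sigma)$. The assumptions on the equation are those of [12].

(A1) - $\ |f(x,t,0,u)|\le M_1+m_1|u|$ and $C_0\le f'_y(x,t,y,u)\le(M_1+m_1|u|)\,\eta(|y|)$.

(A2) - $\ |g(s,t,0,v)|\le M_2+m_1|v|$ and $C_0\le g'_y(s,t,y,v)\le(M_2+m_1|v|)\,\eta(|y|)$.

By Proposition 3.1, equation (1) has exactly one solution for each $(u,v,w)\in L^q(Q)\times L^r(\Sigma)\times L^1(\Omega)$.

### 2.3 The control problem.

The cost is
$$J(y,u,v,w)=\int_QF(x,t,y,u)\,dxdt+\int_\Sigma G(s,t,y,v)\,dsdt+\int_\Omega\ell(x,y(T),w)\,dx .\tag{2}$$
With integrable functions $M_3,M_4,M_5$, we assume:

(A3) - $\ |\ell(x,0,w)|+|\ell'_y(x,y,w)|\le(M_3+m_1|w|^\sigma)\,\eta(|y|)$.

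(A4) - $\ |F(x,t,0,u)|\le M_4+m_1|u|^q$ and $|F'_y(x,t,y,u)|\le(M_1+m_1|u|)\,\zeta(|y|)$.

(A5) - $\ |G(s,t,0,v)|\le M_5+m_1|v|^r$ and $|G'_y(s,t,y,v)|\le(M_2+m_1|v|)\,\zeta(|y|)$.

Assumption (A3) is adapted to controls in $L^\sigma(\Omega)$. In (A4) and (A5) we have only given a separate name, $\zeta$, to the growth function of [12].

Let $K_U,K_V,K_W$ be nonempty closed subsets of $\mathbb R$. A quadruple $(y,u,v,w)$ is *admissible* if $u\in L^q(Q)$, $v\in L^r(\Sigma)$, $w\in L^\sigma(\Omega)$ take their values in these sets, $y$ solves (1), and the three integrands in (2) are integrable. Problem $(P_\sigma)$ is to minimize $J$ over the admissible quadruples.

### 2.4 Pontryagin minimum principles.

The Hamiltonians are $H_Q=F-pf$, $H_\Sigma=G-pg$ and $H_\Omega=\ell+pw$. The adjoint state $\bar p$ of an admissible quadruple $(\bar y,\bar u,\bar v,\bar w)$ solves
$$\begin{aligned}&-\frac{\partial p}{\partial t}+Ap+f'_y(x,t,\bar y,\bar u)p=F'_y(x,t,\bar y,\bar u)&&\text{in }Q,\\&\frac{\partial p}{\partial n_A}+g'_y(s,t,\bar y,\bar v)p=G'_y(s,t,\bar y,\bar v)&&\text{on }\Sigma,\\&p(T)=\ell'_y(x,\bar y(T),\bar w)&&\text{in }\Omega.\end{aligned}\tag{3}$$
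This backward problem is uniquely solvable on each $Q_\tau$ with $\tau>0$ (Remark 3.1), which defines $\bar p\in C(\overline\Omega\times]0,T[)$. We set $\bar p(x,0)=\lim_{t\to0}\bar p(x,t)$ where the limit exists. The three principles read
$$H_Q(x,t,\bar y,\bar u,\bar p)=\min_{u\in K_U}H_Q(x,t,\bar y,u,\bar p),\tag{4}$$
$$H_\Sigma(s,t,\bar y,\bar v,\bar p)=\min_{v\in K_V}H_\Sigma(s,t,\bar y,v,\bar p),\tag{5}$$
$$H_\Omega(x,\bar y(x,T),\bar w(x),\bar p(x,0))=\min_{w\in K_W}H_\Omega(x,\bar y(x,T),w,\bar p(x,0)).\tag{6}$$

### 2.5 Counterexamples and critical growth.

Let $y_w$ be the solution of (1) for $A=-\Delta$ and $f=g=0$. A *weight* is a function $\Theta:\mathbb R\to[1,\infty[$ of class $C^\infty$. Given a weight and $w_d\in L^1(\Omega)$, we set $y_d=y_{w_d}$ and
$$I(w)=\int_Q\Theta(y_w)\,L(y_w-y_d)\,dxdt,\qquad L(z)=\frac{z^2}{1+z^2}.\tag{7}$$
Thus $I(w_d)=0$. We say that $\Theta$ *isolates* $w_d$ if
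$$\inf\{I(w)\mid 0<\|w-w_d\|_{1,\Omega}\le R\}>0\qquad\text{for every }R>0.\tag{8}$$

Suppose that $\Theta$ isolates $w_d\in L^\sigma(\Omega)$. Let $\ell_0\ge0$ be continuous, with $\ell_0(w)/|w|^\sigma\to1$ as $|w|\to\infty$, and consider
$$\inf\Big\{\kappa I(w)+\int_\Omega\ell_0(w)\,dx\ \Big|\ w\in L^\sigma(\Omega)\Big\}.\tag{9}$$
The controls satisfying $\int_\Omega\ell_0(w)\le\int_\Omega\ell_0(w_d)+1$ form a bounded set in $L^1(\Omega)$. By (8), for $\kappa$ large, the cost of every $w\ne w_d$ therefore exceeds that of $w_d$ by at least $1$. Moreover $L(0)=L'(0)=0$, so that $\bar p=0$ at $w_d$. Condition (6) then says that $w_d(x)$ minimizes $\ell_0$.

**Theorem 2.1** *Let $\Theta$ be a weight, nondecreasing on $\mathbb R^+$, such that*
$$\lim_{y\to+\infty}\frac{\log\Theta(y)}{\log y}=+\infty,\qquad\limsup_{y\to+\infty}\frac{\log\Theta(y)}{y^{2\sigma/N}}=+\infty .\tag{10}$$
*Let $x_0\in\Omega$ and $\delta>0$. There exists $h\ge0$, of class $C^\infty$ outside $x_0$, supported in $B(x_0,\delta)$ and with $\|h\|_{\sigma,\Omega}\le\delta$, such that $\Theta$ isolates $w_d=w_0+h$ for every $w_0\in L^\infty(\Omega)$.*

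*In particular, for $w_0=1$, $\ell_0(w)=|w|^\sigma$ and $\kappa$ large, $w_d$ is the unique solution of* (9), *its adjoint state is zero, and* (6) *is false at every $x\neq x_0$.*

**Remark 2.1.** Changing the adjoint equation does not restore the principle. Take $w_0=0$ and $\ell_0(w)=||w|-1|^\sigma$. The optimal control vanishes outside $B(x_0,\delta)$, but there is no real number $p$ for which $0$ minimizes $w\mapsto\ell_0(w)+pw$. Problem (9) also has a Lavrentiev gap, since its infimum over $L^\infty(\Omega)$ exceeds its minimum by at least $1$.

The second condition in (10) cannot be weakened.

**Theorem 2.2** *Suppose that* (A1)–(A5) *hold and that, for some $C_*>0$,*
$$\zeta(\lambda)\le C_*\exp\big(C_*\lambda^{2\sigma/N}\big)\qquad\text{for all }\lambda\ge0 .\tag{11}$$
*If $(\bar y,\bar u,\bar v,\bar w)$ solves $(P_\sigma)$, then $\bar p(x,0)$ exists and is finite for almost every $x\in\Omega$, and* (4), (5), (6) *hold almost everywhere in $Q$, $\Sigma$, $\Omega$ respectively.*

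**Corollary 2.1** *Suppose that $\log\zeta(\lambda)/\log\lambda\to\infty$ as $\lambda\to\infty$. The principle* (6) *holds almost everywhere, for every solution of every problem $(P_\sigma)$ satisfying* (A1)–(A5) *with this $\zeta$, if and only if* (11) *holds for some $C_*$.*

Indeed, suppose that (11) fails for every $C_*$. Let $\Theta$ be the convolution of $y\mapsto\zeta(y^+)$ with a mollifier supported in $[0,1]$. It is a nondecreasing weight, with $\zeta((y-1)^+)\le\Theta(y)\le\zeta(|y|)$ and $|\Theta'(y)|\le K\zeta(|y|)$. Hence (10) holds, and $F=\kappa\Theta(y)L(y-y_d(x,t))$ satisfies (A4) with constant $M_1$ and $M_4$. Theorem 2.1 applies.

When no growth is prescribed, as in [12], none of the three integrability conditions on the controls can be relaxed. In b) and c) below, states are weak solutions in $W(0,T)$ and are not required to be bounded.

**Theorem 2.3** *a) A function $w_d\in L^1(\Omega)$ is isolated by some weight if and only if $w_d\notin L^\infty(\Omega)$.*

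*b) Let $r=N+1$ and $X=\Omega$. Consider $\partial y/\partial t-\Delta y=0$, $\partial y/\partial n=v$, $y(0)=0$. There exist $v_d\in L^r(\Sigma)$ with state $y_d$, a weight $\Theta$ and $\kappa>0$ such that $v_d$ is the unique minimizer in $L^r(\Sigma)$ of*
$$\int_\Sigma|v-v_d|^r\,dsdt+\int_X\big\{\kappa\,\Theta(y(T))\,L(y(T)-y_d(T))+y(T)\big\}\,dx .$$
*The adjoint state is bounded, and* (5) *is false almost everywhere on $\Sigma$.*

*c) Let $q=N/2+1$, let $X$ be an open ball with $\overline X\subset\Omega$, and set $\omega=\Omega\setminus\overline X$. Consider $\partial y/\partial t-\Delta y=1_\omega u$, $\partial y/\partial n=0$, $y(0)=0$, and replace the first integral in b) by $\int_Q|u-u_d|^q$. For suitable $u_d$, $\Theta$ and $\kappa$, the unique minimizer in $L^q(Q)$ is $u_d$, the adjoint state is bounded, and* (4) *is false almost everywhere in $\omega\times]0,T[$.*

The data in b) and c) satisfy (A1)–(A5) with the stated value of $r$ or $q$.

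## 3 State equation and linearized state equation.

### 3.1 Estimates for linear equations.

Let $S(t)$ be the semigroup of the problem $\partial z/\partial t+Az+C_0z=0$, $\partial z/\partial n_A+C_0z=0$. Theorems 1.1 and 1.2 of [7] allow Robin coefficients of either sign. They show that $S(t)$ has a positive kernel $\mathcal G(x,\xi,t)$, continuous in $(x,\xi)\in\overline\Omega\times\overline\Omega$, and that for $0<t\le T$
$$\mathcal G(x,\xi,t)\le C_1t^{-N/2}e^{-2c_1|x-\xi|^2/t},\tag{12}$$
$$\mathcal G(x,\xi,t)\ge c_2t^{-N/2}\quad\text{if }|x-\xi|\le4\sqrt t .\tag{13}$$
The kernel is symmetric. The semigroup is strongly continuous in $L^1(\Omega)$, and uniformly bounded in $L^1(\Omega)$ and $L^\infty(\Omega)$ for $t\le T$. We consider the equation
$$\frac{\partial z}{\partial t}+Az+az=\phi\ \text{ in }Q_\tau,\qquad\frac{\partial z}{\partial n_A}+bz=\psi\ \text{ on }\Sigma_\tau,\qquad z(\tau)=\mu .\tag{14}$$

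**Lemma 3.1** *Let $a,b\ge C_0$, with $a\in L^q(Q_{\tau'})$ and $b\in L^r(\Sigma_{\tau'})$ for every $\tau'>\tau$. Let $\phi\in L^q(Q_\tau)$, $\psi\in L^r(\Sigma_\tau)$ and $\mu\in L^1(\Omega)$. Every solution of* (14) *satisfies*
$$\pm z(t)\le S(t-\tau)\mu^\pm+C_2(\|\phi\|_{q,Q_\tau}+\|\psi\|_{r,\Sigma_\tau})\quad\text{in }\overline\Omega,\qquad\tau<t\le T,\tag{15}$$
*where $C_2$ does not depend on $a$, $b$, $\tau$.*

**Proof of Lemma 3.1.** Suppose first that $\mu$ is bounded, $a\in L^q(Q_\tau)$ and $b\in L^r(\Sigma_\tau)$. Write $z=z_0+z_+-z_-$, where $z_0$ has data $(\phi,\psi,0)$ and $z_\pm$ have data $(0,0,\mu^\pm)$. The $L^\infty$-estimate of [12, Proposition 3.3] bounds $|z_0|$ by the last term of (15).

The comparison principle [12, Proposition 3.2] states that nonpositive data give a nonpositive solution. Hence $z_\pm\ge0$. Also $z_\pm\le S(\cdot-\tau)\mu^\pm$, because the difference solves (14) with zero initial value and right-hand sides $(C_0-a)S(\cdot-\tau)\mu^\pm\le0$ and $(C_0-b)S(\cdot-\tau)\mu^\pm\le0$.

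In the general case, apply this on $Q_{\tau'}$ and let $\tau'$ decrease to $\tau$. □

### 3.2 State equation and adjoint equation.

**Proposition 3.1** *Assume* (A1) *and* (A2), *and fix $u\in L^q(Q)$, $v\in L^r(\Sigma)$. For every $w\in L^1(\Omega)$, equation* (1) *has a unique solution $y$. If $\tilde y$ corresponds to $\tilde w$, then*
$$|y(t)-\tilde y(t)|\le S(t)|w-\tilde w|,\qquad|y(t)|\le C_3+S(t)|w|,\tag{16}$$
*with $C_3$ independent of $w$.*

**Proof of Proposition 3.1.** The difference of two solutions solves (14) with $\phi=\psi=0$, the coefficients being mean values of $f'_y$ and $g'_y$. Lemma 3.1 gives the first inequality, and hence uniqueness.

For bounded $w$, a bounded solution exists by [12, Theorem 3.1]. In general, let $y_n$ correspond to the truncation of $w$ at height $n$. By the first inequality and (12), $(y_n)_n$ converges to some $y$, in $C([0,T];L^1(\Omega))$ and uniformly on $\overline{Q_\tau}$ for each $\tau>0$. The same inequality on $Q_\tau$ identifies $y$ with the bounded weak solution issued from $y(\tau)$. Finally, the choice $\tilde w=0$ gives the second inequality. □

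**Remark 3.1.** The same argument solves (14) for $\mu\in L^1(\Omega)$ when $a\in L^q(Q_\tau)$ and $b\in L^r(\Sigma_\tau)$. After reversing time, it solves (3) on every $Q_\tau$ with $\tau>0$, since $\bar y$ is bounded there.

For such $a,b$, let $p$ solve the backward problem with right-hand sides $\phi^*\in L^q(Q_\tau)$, $\psi^*\in L^r(\Sigma_\tau)$ and with $p(T)\in L^1(\Omega)$. Let $z$ solve (14), with $\mu$ bounded and $\phi,\psi$ vanishing near $t=T$. Green's formula on $]\tau,T'[$ gives, as $T'\to T$,
$$\int_{Q_\tau}\phi^*z+\int_{\Sigma_\tau}\psi^*z+\int_\Omega p(T)z(T)=\int_\Omega p(\tau)\mu+\int_{Q_\tau}p\phi+\int_{\Sigma_\tau}p\psi .\tag{17}$$

## 4 Proofs of Theorems 2.1 and 2.3.

In this section $A=-\Delta$ and $C_0=0$, so that $y_w(t)=S(t)w$. We take $x_0=0$, and fix $n_*\ge1$ such that $B(0,2^{1-n_*})\subset\Omega$ and $4^{-n_*}<T$. We set
$$D_n=\overline B(0,2^{-n})\times[4^{-n-1},4^{-n}],\qquad D=\bigcup_{n\ge n_*}D_n .$$
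Consecutive cylinders meet, so $D$ is connected. We use the interior derivative estimates for the heat equation [8, Section 2.3.3], and the analyticity in $x$ of its solutions.

### 4.1 A uniqueness result.

Let $z(t)=S(t)\mu$, where $\mu$ is a finite measure on $\overline\Omega$. By the spectral theorem, the formula $z(t)=S(t-\tau)z(\tau)$, $0<\tau<\operatorname{Re}t$, extends $z$ holomorphically to $\operatorname{Re}t>0$, with values in the domain of any power of the Neumann Laplacian. Taking $\tau=\operatorname{Re}t/2$ and using (12), we get $\|\Delta^jz(t)\|_{2,\Omega}\le K(\operatorname{Re}t)^{-j-N/2}$ for $0<\operatorname{Re}t\le T$.

By interior elliptic regularity, for each multi-index $\alpha$ the function $z_\alpha(t)=D_x^\alpha z(0,t)$ is then holomorphic, and there is an integer $l$ such that
$$|z_\alpha(t)|\le K(\operatorname{Re}t)^{-l}\qquad\text{for }0<\operatorname{Re}t\le T .\tag{18}$$

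**Lemma 4.1** *Let $z(t)=S(t)\mu$ with $\mu\in L^1(\Omega)$. Suppose that $\int_{D_n}z^2\le2e^{-\beta_n}$ for all $n\ge n_*$, where $\limsup_n4^{-n}\beta_n=+\infty$. Then $\mu=0$.*

**Proof of Lemma 4.1.** Fix $\alpha$. If $\operatorname{Re}\lambda>0$ and $t=1/(\lambda+1/T)$, then $T^{-1}|\lambda+1/T|^{-2}\le\operatorname{Re}t\le T$. By (18), for $c>0$ small, the holomorphic function
$$\Psi(\lambda)=c\,(\lambda+1/T)^{-2l}\,z_\alpha\big(1/(\lambda+1/T)\big)$$
satisfies $|\Psi|\le1$ in the right half-plane.

The interior estimates give
$$|z_\alpha(t)|\le K2^{n(|\alpha|+N/2+1)}\|z\|_{2,D_n}\qquad\text{for }4^{-n}/2\le t\le4^{-n}.$$
Consider a subsequence along which $4^{-n}\beta_n\to\infty$. For large $n$ in this subsequence, we have $|\Psi|\le e^{-\beta_n/4}$ on the segment $[4^n,\frac32 4^n]$.

Let $\varpi$ be the harmonic measure of $[1,\frac32]$ in the right half-plane slit along this segment. It is positive and vanishes on the imaginary axis. By Hopf's lemma, $\varpi(\lambda)\ge c\lambda$ for $0<\lambda\le\frac12$. For fixed real $\lambda>0$ and large $n$ in the subsequence, the two-constants theorem [11, Section 4.3] yields
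$$\log|\Psi(\lambda)|\le-\tfrac14\beta_n\,\varpi(4^{-n}\lambda)\le-\tfrac c4\,\lambda\,4^{-n}\beta_n\longrightarrow-\infty .$$
Therefore $z_\alpha\equiv0$ for every $\alpha$. Since $z(\cdot,t)$ is analytic in the connected set $\Omega$, it vanishes for every $t>0$. Thus $\mu=0$. □

### 4.2 A criterion for isolation.

**Proposition 4.1** *Let $\Theta$ be a weight and let $w_d\in L^1(\Omega)$. Set*
$$\beta_n=\inf\{\log\Theta(y)\mid y\ge\min_{D_n}y_d-1\}.$$
*If*
$$\lim_n\beta_n/n=+\infty\qquad\text{and}\qquad\limsup_n4^{-n}\beta_n=+\infty,\tag{19}$$
*then $\Theta$ isolates $w_d$.*

**Proof of Proposition 4.1.** Let $\|w-w_d\|_{1,\Omega}\le R$ and $z=y_w-y_d$. The constants below may depend on $R$, but not on $w$ or $n$.

a) We first show that $|z|$ cannot reach $\frac12$ in $D$ at small cost. By (12), $|z|\le Kt^{-N/2}$. By the interior estimates, $z$ is Lipschitz continuous in $(x,t)$ on the convex set $D_n$, with constant at most $K2^{n(N+2)}$.

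Suppose that $|z|=\frac12$ at a point of $D_n$. Contract $D_n$ towards this point with ratio $c2^{-n(N+2)}$. For $c$ small, we obtain a subset of $D_n$ on which $\frac14\le|z|\le\frac34$, and whose measure is at least $c'2^{-n(N+2)^2}$. On this subset $\Theta(y_w)\ge e^{\beta_n}$ and $L(z)\ge\frac1{17}$. Hence
$$I(w)\ge\varepsilon_1:=\inf_{n\ge n_*}\tfrac1{17}\,c'\,2^{-n(N+2)^2}e^{\beta_n}.$$
The first condition in (19) gives $\varepsilon_1>0$.

b) Suppose now that $I(w)<\min(\varepsilon_1,|D|/5,1)$. By a), $|z|$ omits the value $\frac12$ on the connected set $D$. If $|z|>\frac12$ throughout $D$, then $I(w)\ge|D|/5$, which is excluded. Thus $|z|<\frac12$ on $D$, and
$$\tfrac45\,e^{\beta_n}\int_{D_n}z^2\le I(w)<1\qquad\text{for every }n\ge n_* .$$
Lemma 4.1 gives $w=w_d$. This proves (8). □

**Remark 4.1.** For the example of the introduction, (13) gives $y_d\ge c2^{2n/3}$ on $D_n$. Hence $\beta_n\ge c2^{8n/3}$ for large $n$, and (19) holds.

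### 4.3 Proof of Theorem 2.1.

Choose $\chi\in C_c^\infty(B(0,2))$ with $\chi\ge0$ and $\chi=1$ on $B(0,1)$. If $(x,t)\in D_n$ and $|\xi|\le2^{-n}$, then $|x-\xi|\le4\sqrt t$. By (13), there is $c_3>0$ such that
$$S(t)[\chi(2^n\cdot)](x)\ge2c_3\qquad\text{for }(x,t)\in D_n,\ n\ge n_* .$$

By (10), for each $j\ge1$ there are arbitrarily large numbers $\lambda_j$ with $\log\Theta(\lambda_j)\ge j^{2\gamma+1}\lambda_j^\gamma$. Let $n_j$ be the least integer such that $c_3j^{-2}2^{n_jN/\sigma}\ge\lambda_j$. We choose the $\lambda_j$ successively so that $1\le n_1<n_2<\cdots$. Since $\gamma N/\sigma=2$, the minimality of $n_j$ gives
$$\lambda_j^\gamma\ge\tfrac14\,c_3^\gamma\,j^{-2\gamma}\,4^{n_j}.$$

Set $\varepsilon_n=j^{-2}$ if $n=n_j$, and $\varepsilon_n=n^{-2}$ for the other indices. Then $\varepsilon_n\ge n^{-2}$ and $\sum_n\varepsilon_n<\infty$. Define
$$h(x)=\sum_{n\ge n_*}\varepsilon_n2^{nN/\sigma}\chi(2^nx).$$
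The sum is locally finite outside $0$, and $\|h\|_{\sigma,\Omega}\le\|\chi\|_{\sigma,\mathbb R^N}\sum_{n\ge n_*}\varepsilon_n$. Increasing $n_*$, we obtain the required bounds on the norm and on the support.

Let $w_d=w_0+h$ with $w_0\in L^\infty(\Omega)$. For large $n$ we have, on $D_n$,
$$y_d-1\ge2c_3\varepsilon_n2^{nN/\sigma}-\|w_0\|_{\infty,\Omega}-1\ge c_3\varepsilon_n2^{nN/\sigma}.$$
Therefore $\beta_n\ge\log\Theta(c_3\varepsilon_n2^{nN/\sigma})$. Since $\varepsilon_n\ge n^{-2}$, the first condition in (10) gives $\beta_n/n\to\infty$. Moreover, for large $j$,
$$\beta_{n_j}\ge\log\Theta(\lambda_j)\ge\tfrac14\,c_3^\gamma\,j\,4^{n_j}.$$
By Proposition 4.1, $\Theta$ isolates $w_d$.

The last assertion follows from the discussion of (9), since $1+h\ge1$ while $|w|^\sigma$ is minimal only at $0$. □

### 4.4 Proof of Theorem 2.3.

**Lemma 4.2** *Let $X$ be an open subset of a Euclidean space, and let $Y\in C(X)$ be unbounded. Let $\mathcal K_1\subset\mathcal K_2\subset\cdots$ be subsets of $C(X)$ which are compact for locally uniform convergence, and whose nonzero elements do not vanish identically on any ball. There exists a weight $\Theta$ such that, for every $j$,*
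$$\inf_{z\in\mathcal K_j\setminus\{0\}}\int_X\Theta(Y+z)L(z)>0 .$$

**Proof of Lemma 4.2.** Choose closed balls $B_k\subset X$ on which $|Y|\ge k+1$. By compactness, there is $\varepsilon_k\in]0,1[$ such that
$$z\in\mathcal K_k\ \text{ and }\ \int_{B_k}L(z)<\varepsilon_k\quad\Longrightarrow\quad|z|<1/k\ \text{ on }B_1\cup B_{k+1}.$$
Choose a weight such that, for every $k$, $\Theta(y)\ge1/\varepsilon_k$ when $|y|\ge k$.

Let $z\in\mathcal K_j$ satisfy $\int_X\Theta(Y+z)L(z)<\varepsilon_j$. We claim that $\int_{B_k}L(z)<\varepsilon_k$ for all $k\ge j$. This holds for $k=j$ because $\Theta\ge1$. If it holds for $k$, then $|Y+z|\ge k+1$ on $B_{k+1}$, so that $\int_{B_{k+1}}L(z)<\varepsilon_{k+1}\varepsilon_j<\varepsilon_{k+1}$. The claim implies that $z=0$ on $B_1$, and hence $z=0$. □

We now prove the three assertions of the theorem.

a) If $w_d$ is bounded, then $I(w_d+\varepsilon)\to0$ as $\varepsilon\to0$, and (8) fails for every weight.

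If $w_d$ is unbounded, so is $y_d$ on $Q$. Let $\mathcal K_k$ be the set of functions $S(\cdot)\mu$, where $\mu$ is a measure on $\overline\Omega$ of total variation at most $k$. This set is compact in $C(Q)$, by weak-star compactness and the interior estimates. Its elements are analytic in $x$ and in $t$. We conclude by Lemma 4.2, with $X=Q$ and $Y=y_d$.

b) Fix $x_1\in\partial X$ and a small $\tau_0\in]0,\min(T,1)[$, and write $\tau=T-t$. Set
$$v_d(s,t)=\tau^{-1/2}|\log\tau|^{-1}\qquad\text{if }|s-x_1|^2<\tau<\tau_0,$$
and $v_d=0$ elsewhere. Then
$$\int_\Sigma v_d^{N+1}\le K\int_0^{\tau_0}\frac{d\tau}{\tau|\log\tau|^{N+1}}<\infty .$$
The final state of a control $v$ is $\int_\Sigma\mathcal G(\cdot,s,T-t)v(s,t)\,dsdt$. By (13),
$$y_d(x,T)\ge c\int_{|x-x_1|^2}^{\tau_0}\frac{d\tau}{\tau|\log\tau|}\longrightarrow+\infty\qquad\text{as }x\to x_1,\ x\in X .$$

Let $\mathcal K_k$ consist of the final states, restricted to $X$, of the controls with $\|v\|_{r,\Sigma}\le k$. These functions are analytic in $X$. By weak compactness and the interior estimates, $\mathcal K_k$ is compact in $C(X)$. Let $\Theta$ be given by Lemma 4.2 for $Y=y_d(T)$.

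Take $v\ne v_d$, and set $z=y(T)-y_d(T)$ and $\rho=\|v-v_d\|_{r,\Sigma}$. The cost of $v$ minus that of $v_d$ is
$$\rho^r+\int_Xz+\kappa\int_X\Theta(Y+z)L(z),\qquad\text{where }\Big|\int_Xz\Big|\le K_1\rho .$$
This is positive if $z=0$ in $X$, or if $\rho^{r-1}>K_1$. In the remaining case, the first two terms are bounded and the last integral has a positive lower bound. The sum is then positive for $\kappa$ large, independently of $v$. So $v_d$ is the unique minimizer.

Its adjoint state is $\bar p(t)=S(T-t)1_X$, which is bounded and positive for $t<T$. The Hamiltonian $H_\Sigma=|v-v_d|^r+\bar pv$ has derivative $\bar p>0$ at $v=v_d$. Hence (5) fails.

c) Set $u_d(x,t)=\tau^{-1}|\log\tau|^{-1}$ if $x\in\omega$ and $|x-x_1|^2<\tau<\tau_0$, and $u_d=0$ elsewhere. Then $\int_Qu_d^q\le K\int_0^{\tau_0}\tau^{-1}|\log\tau|^{-q}d\tau<\infty$. Since $|\omega\cap B(x_1,\sqrt\tau)|\ge c\tau^{N/2}$, we get the same lower bound for $y_d(x,T)$ as in b). All states solve the homogeneous heat equation in $X\times]0,T[$. The rest of the argument is unchanged, with $H_Q=|u-u_d|^q+1_\omega\bar pu$. □

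## 5 Proof of Theorem 2.2.

We keep the spike perturbations of [12]. Since $\bar w$ may be unbounded in every ball, we restrict the spikes to suitable compact sets.

### 5.1 Choice of the perturbation sets.

For $h\in L^1(\Omega)$ and $\xi\in\mathbb R^N$, let
$$\mathcal Mh(\xi)=\sup_{\rho>0}\rho^{-N}\int_{B(\xi,\rho)\cap\Omega}|h| .$$
The shell $j\sqrt t\le|\cdot-x|<(j+1)\sqrt t$ lies in $B(\xi,|x-\xi|+(j+1)\sqrt t)$. Summing over $j\ge0$ with (12), we find
$$S(t)|h|(x)\le K\,\mathcal Mh(\xi)\,(1+|x-\xi|^2/t)^{N/2}\qquad\text{for }x\in\overline\Omega,\ \xi\in\mathbb R^N .\tag{20}$$

For $n\ge1$, consider the open set $O_n=\{\mathcal M\bar w>n\}$. Put $d_n=\operatorname{dist}(\cdot,\mathbb R^N\setminus O_n)$, $h_n=(|\bar w|-n)^+$ and
$$\omega_n(\xi)=\mathcal M(h_n^\sigma)(\xi)+\int_{O_n}\frac{d_n(x)}{|x-\xi|^{N+1}}\,dx .$$
The weak type inequality $|\{\mathcal Mh>\lambda\}|\le K\|h\|_{1,\Omega}/\lambda$ [14, Chapter I] shows that $|O_n|\le K/n$, whence $d_n\le Kn^{-1/N}$. It also shows that $\mathcal M(h_n^\sigma)\to0$ in measure.

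If $\xi\notin O_n$, then $|x-\xi|\ge d_n(x)$. By Fubini's theorem, the second term of $\omega_n$ has integral at most $K|O_n|$ over $\mathbb R^N\setminus O_n$. Thus $\omega_n\to0$ in measure. The sequence is nonincreasing, so it converges almost everywhere.

We call a compact set $E\subset\Omega$ *regular* if $\bar w|_E$ is continuous, $\mathcal M\bar w$ is bounded on $E$, and $\omega_n\to0$ uniformly on $E$. By the theorems of Lusin and Egorov, countably many regular sets cover almost all of $\Omega$.

Given a regular set $E$ and $m>0$, let $\mathcal Z(E,m)$ be the family of solutions $z$ of (14), with arbitrary initial time $\tau\in[0,T[$, for which:

- $\phi=\psi=0$;
- $\mu$ is bounded, nonnegative, zero outside $E$, and $\int_\Omega\mu=1$;
- $C_0\le a\le(M_1+m_1|\bar u|)\,\eta(|\bar y|+m)$ in $Q$, and $C_0\le b\le(M_2+m_1|\bar v|)\,\eta(|\bar y|+m)$ on $\Sigma$.

By Lemma 3.1, these solutions satisfy
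$$0\le z(x,t)\le\int_E\mathcal G(x,\xi,t-\tau)\mu(\xi)\,d\xi .\tag{21}$$
The next lemma is the only place where (11) is needed.

**Lemma 5.1** *There exist $K$ and $\nu>0$ such that, for all $z\in\mathcal Z(E,m)$ and $\tau<\theta\le T$,*
$$\|\zeta(|\bar y|+m)z\|_{q',\Omega\times]\tau,\theta[}+\|\zeta(|\bar y|+m)z\|_{r',\Gamma\times]\tau,\theta[}\le K\theta^\nu .\tag{22}$$

**Proof of Lemma 5.1.** Hölder's inequality gives $S(t)h_n\le K(S(t)h_n^\sigma)^{1/\sigma}$. From (16) and (20) we get, with $K$ independent of $n$,
$$|\bar y(x,t)|\le K(1+n)+K\omega_n(\xi)^{1/\sigma}(1+|x-\xi|^2/t)^{1/\gamma}.$$
Raise this to the power $\gamma$, and fix $n$ so that $\sup_E\omega_n$ is small enough. Then (11) yields
$$\zeta(|\bar y(x,t)|+m)\le Ke^{c_1|x-\xi|^2/t}\qquad\text{for all }\xi\in E,\ (x,t)\in\overline\Omega\times]0,T].$$
Since $1/t\le1/(t-\tau)$, it follows from (12) and (21) that
$$\zeta(|\bar y|+m)\,z(x,t)\le K\int_E(t-\tau)^{-N/2}e^{-c_1|x-\xi|^2/(t-\tau)}\mu(\xi)\,d\xi .$$
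The integral in $x$ of the $q'$-th power of this Gaussian is at most $K(t-\tau)^{-N/(2(q-1))}$, and $N/(2(q-1))<1$. On $\Gamma$ the Gaussian is uniformly bounded, because $E$ is a compact subset of $\Omega$. Minkowski's inequality gives (22). □

Since $\eta$ is arbitrary, the coefficients $a$ and $b$ require a different argument.

**Lemma 5.2** *There exists a function $\varepsilon(\theta)$, tending to $0$ with $\theta$, such that for all $z\in\mathcal Z(E,m)$ and $\tau<\theta\le T$,*
$$\|z(\theta)-S(\theta-\tau)\mu\|_{1,\Omega}\le\varepsilon(\theta).$$

**Proof of Lemma 5.2.** Consider the nonnegative measure
$$\pi=(a-C_0)z\,dxdt+(b-C_0)z\,dsdt\qquad\text{on }\overline\Omega\times]\tau,T[ .$$
Test (14) on $]\tau',\theta[$ with the bounded function $S(\theta-t)1$, and let $\tau'\to\tau$. With (21) and the symmetry of the kernel, we obtain
$$\|z(\theta)-S(\theta-\tau)\mu\|_{1,\Omega}=\int_{\{t<\theta\}}S(\theta-t)1\,d\pi\le K\pi(\{t<\theta\}).\tag{23}$$
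Let $n>\sup_E\mathcal M\bar w$, so that $E\cap O_n=\emptyset$. We estimate $\pi$ on both sides of the surface $t=d_n(x)^2$.

a) If $t\ge d_n(x)^2$, apply (20) with a point $\xi\notin O_n$ nearest to $x$. With (16), this gives $|\bar y(x,t)|\le K(1+n)$. The bounds on $a,b$, Hölder's inequality and (22) then give
$$\pi(\{d_n(x)^2\le t<\theta\})\le K(n)\,\theta^\nu .$$

b) By [14, Chapter VI, Theorem 2], there is $\delta_n\in C^\infty(O_n)$ with
$$d_n\le\delta_n\le Kd_n,\qquad|D\delta_n|\le K,\qquad|D^2\delta_n|\le K/d_n,$$
where $K$ depends only on $N$. Choose a smooth function $\chi_0:\mathbb R\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty[$. Set $\chi(x,t)=\chi_0(t/\delta_n(x)^2)$ for $x\in O_n$, and $\chi=0$ otherwise.

The function $\chi$ is smooth for $t>0$. It equals $1$ where $t<d_n(x)^2$, and vanishes where $t>Kd_n(x)^2$. Moreover, with $K$ independent of $n$,
$$|\partial_t\chi|+|A\chi|+\chi\le Kd_n^{-2},\qquad|\partial\chi/\partial n_A|+\chi\le Kd_n^{-1}.$$
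Testing (14) with $\chi$ on $]\tau',T[$ and integrating by parts, we get
$$\int_{\{t>\tau'\}}\chi\,d\pi\le\int_{\Omega\cap O_n}z(\tau')+\int_{Q_{\tau'}}z\,(\partial_t\chi-A\chi-C_0\chi)-\int_{\Sigma_{\tau'}}z\Big(\frac{\partial\chi}{\partial n_A}+C_0\chi\Big).$$

The first term on the right tends to $0$ as $\tau'\to\tau$, since $\mu=0$ on $O_n$. By (12), $\mathcal G(x,\xi,t-\tau)\le K\sqrt t\,|x-\xi|^{-N-1}$. Hence, by (21), the second term is at most
$$K\sup_{\xi\in E}\int_{O_n}\frac{d_n(x)^{-2}}{|x-\xi|^{N+1}}\int_0^{Kd_n(x)^2}\sqrt t\,dt\,dx\le K\sup_E\omega_n .$$
Finally $z\le K$ on $\Sigma_\tau$, so the last term is at most $K\sup d_n\le Kn^{-1/N}$ in absolute value.

c) By a) and b), the right-hand side of (23) is at most
$$K\big(\sup_E\omega_n+n^{-1/N}\big)+K(n)\,\theta^\nu .$$
We take for $\varepsilon(\theta)$ the infimum of this quantity over $n$. □

### 5.2 Convergence results.

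Write $\bar a=f'_y(\cdot,\bar y,\bar u)$ and $\bar b=g'_y(\cdot,\bar y,\bar v)$. Let $E$ be regular and let $x_0\in E$. We say that a sequence $(z_k,F_k,G_k,\ell_k)_k$ *concentrates at $x_0$* if, for some $m>0$, the following conditions hold.

- The function $z_k$ belongs to $\mathcal Z(E,m)$, with data $\tau_k,\mu_k,a_k,b_k$. The times $\tau_k$ tend to $0$, the supports of $\mu_k$ shrink to $x_0$, and $a_k\to\bar a$, $b_k\to\bar b$ almost everywhere.
- $F_k\to F'_y(\cdot,\bar y,\bar u)$ almost everywhere in $Q$, and $|F_k|\le(M_1+m_1|\bar u|)\,\zeta(|\bar y|+m)$.
- $G_k\to G'_y(\cdot,\bar y,\bar v)$ almost everywhere on $\Sigma$, and $|G_k|\le(M_2+m_1|\bar v|)\,\zeta(|\bar y|+m)$.
- $\ell_k\to\ell'_y(\cdot,\bar y(T),\bar w)$ in $L^1(\Omega)$.

**Proposition 5.1** *For every sequence concentrating at $x_0$, the numbers*
$$\Lambda_k=\int_{Q_{\tau_k}}F_kz_k+\int_{\Sigma_{\tau_k}}G_kz_k+\int_\Omega\ell_kz_k(T)$$
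*have a finite limit $\Lambda(x_0)$, which does not depend on the sequence.*

**Proof of Proposition 5.1.** The integrals converge absolutely by Lemma 5.1.

a) Fix $0<2\theta\le t_1<T$. By continuity of the kernel and strong continuity of the semigroup,
$$S(\theta-\tau_k)\mu_k=S(\theta/2-\tau_k)S(\theta/2)\mu_k\longrightarrow\mathcal G(\cdot,x_0,\theta)\quad\text{in }L^1(\Omega).$$
Lemma 5.2 gives $\limsup_{j,k}\|z_k(\theta)-z_j(\theta)\|_{1,\Omega}\le2\varepsilon(\theta)$.

On $Q_\theta$, the difference $z_k-z_j$ solves (14) with coefficients $a_k,b_k$ and right-hand sides $(a_j-a_k)z_j$ and $(b_j-b_k)z_j$. There $\bar y$ is bounded, and $z_j\le K\theta^{-N/2}$ for large $j$. By dominated convergence, these right-hand sides tend to $0$ in $L^q(Q_\theta)$ and $L^r(\Sigma_\theta)$. From (15) and (12) we deduce
$$\limsup_{j,k}\ \sup_{\overline{Q_{t_1}}}|z_k-z_j|\le Kt_1^{-N/2}\varepsilon(\theta).$$
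Letting $\theta\to0$, we see that $(z_k)_k$ converges uniformly on $\overline{Q_{t_1}}$ for every $t_1>0$.

b) By a) and dominated convergence, the part of $\Lambda_k$ corresponding to $t\ge\theta$ converges for each $\theta>0$. By (22), the remaining part is at most $K\theta^\nu$ in absolute value, uniformly in $k$. Hence $(\Lambda_k)_k$ converges.

Interlacing two concentrating sequences gives a concentrating sequence, so the limit is the same for all of them. □

### 5.3 End of the proof.

i) *Initial value of the adjoint state.* Let $E$ be regular, and let $x_0$ be a density point of $E$. Take any positive sequence $\tau_k\to0$. Choose $\rho_k\to0$ such that $|\bar p(\cdot,\tau_k)-\bar p(x_0,\tau_k)|\le1/k$ on $B(x_0,\rho_k)$. Let $\mu_k$ be the characteristic function of $E\cap B(x_0,\rho_k)$, divided by its integral.

Let $z_k$ solve (14) with data $\tau_k,\mu_k,\bar a,\bar b$ and $\phi=\psi=0$. Take for $F_k,G_k,\ell_k$ the right-hand sides of (3). This sequence concentrates at $x_0$, and (17) gives $\Lambda_k=\int_\Omega\bar p(\tau_k)\mu_k$. Hence $\bar p(x_0,\tau_k)\to\Lambda(x_0)$. Thus $\bar p(x_0,0)$ exists and equals $\Lambda(x_0)$.

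ii) *The initial principle.* Fix $w\in K_W$. Let $x_0$ be a density point of $E$ which is also a Lebesgue point of the integrable function
$$e(x)=\ell(x,\bar y(x,T),w)-\ell(x,\bar y(x,T),\bar w(x)).$$
We may suppose that $w\ne\bar w(x_0)$. Set $W_k=E\cap B(x_0,1/k)$. Let $w_k$ be equal to $w$ on $W_k$ and to $\bar w$ elsewhere, and let $y_k$ be the state of $(\bar u,\bar v,w_k)$. Put
$$\alpha_k=\int_{W_k}(w-\bar w)\,dx,\qquad\mu_k=\frac{w_k-\bar w}{\alpha_k},\qquad z_k=\frac{y_k-\bar y}{\alpha_k}.$$
Since $\bar w|_E$ is continuous, we have $\alpha_k/|W_k|\to w-\bar w(x_0)$, and $\mu_k\ge0$ for large $k$. By (16) and (12), $|y_k-\bar y|\le m$ for some $m$ independent of $k$, and $y_k\to\bar y$ uniformly on $\overline{Q_\theta}$ for each $\theta>0$.

Let $a_k,b_k,F_k,G_k,\ell_k$ be the mean values of $f'_y,g'_y,F'_y,G'_y,\ell'_y$ between $\bar y$ and $y_k$, taken at the controls $(\bar u,\bar v,w_k)$. For instance,
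$$F_k=\int_0^1F'_y(\cdot,\bar y+\lambda(y_k-\bar y),\bar u)\,d\lambda .$$
By (A1)–(A5), the sequence $(z_k,F_k,G_k,\ell_k)_k$ concentrates at $x_0$, with $\tau_k=0$. Since $F_kz_k$ and $G_kz_k$ are integrable, $(y_k,\bar u,\bar v,w_k)$ is admissible. By optimality,
$$0\le J(y_k,\bar u,\bar v,w_k)-J(\bar y,\bar u,\bar v,\bar w)=\alpha_k\Lambda_k+\int_{W_k}e\,dx .$$
Dividing by $|W_k|$, and using Proposition 5.1 and i), we obtain
$$0\le(w-\bar w(x_0))\,\bar p(x_0,0)+e(x_0).$$
Now let $E$ range over a countable family of regular sets covering almost all of $\Omega$, and $w$ over a countable dense subset of $K_W$. Since $H_\Omega$ is continuous in $w$, (6) holds almost everywhere.

iii) *The distributed and boundary principles.* These involve only positive times, and we follow [12, Section 4]. Fix $u\in K_U$ and $(x_0,t_0)\in Q$, and set $\tau=\frac12\min(t_0,T-t_0)$. Let $u_k$ be equal to $u$ on the ball $B_k$ of centre $(x_0,t_0)$ and radius $1/k$, and to $\bar u$ elsewhere. For large $k$, the corresponding state $y_k$ equals $\bar y$ for $t\le\tau$, and the new quadruple is admissible.

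Define the mean values as in ii), now at the controls $(u_k,\bar v,\bar w)$. On $Q_\tau$, the difference $y_k-\bar y$ solves (14) with $\mu=0$, $\psi=0$ and $\phi=f(\cdot,\bar y,\bar u)-f(\cdot,\bar y,u_k)$. This source tends to $0$ in $L^q(Q_\tau)$, so $y_k\to\bar y$ uniformly by (15). The mean values therefore converge to the data of (3), in $L^q(Q_\tau)$, $L^r(\Sigma_\tau)$ or $L^1(\Omega)$ as appropriate.

Let $p_k$ solve the backward problem on $Q_\tau$ with these mean values. Let $\tilde p$ solve (3) on $Q_\tau$ with the final value replaced by a bounded function $p_T$. Then $\tilde p$ is bounded. Applying (15) to $p_k-\tilde p$ and to $\bar p-\tilde p$, we get
$$\limsup_k\ \sup_{\overline\Omega\times[\tau,T-\tau]}|p_k-\bar p|\le K\tau^{-N/2}\|p_T-\bar p(T)\|_{1,\Omega}.$$
Since $p_T$ is arbitrary, the left-hand side is zero. Finally, (17) gives
$$0\le J(y_k,u_k,\bar v,\bar w)-J(\bar y,\bar u,\bar v,\bar w)=\int_{B_k}\{H_Q(x,t,\bar y,u,p_k)-H_Q(x,t,\bar y,\bar u,p_k)\}\,dxdt .$$
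Suppose that $(x_0,t_0)$ is a Lebesgue point of $F(\cdot,\bar y,u)-F(\cdot,\bar y,\bar u)$ and of $f(\cdot,\bar y,u)-f(\cdot,\bar y,\bar u)$. We divide by $|B_k|$ and pass to the limit. Letting $u$ range over a countable dense subset of $K_U$, we obtain (4) almost everywhere. The same argument with spikes on $\Sigma$ gives (5). □

## References

[1] J. M. Ball, V. J. Mizel, One-Dimensional Variational Problems whose Minimizers do not Satisfy the Euler-Lagrange Equation, Arch. Rational Mech. Anal., Vol. 90 (1985), p. 325-388.

[2] E. Casas, Pontryagin's Principle for State-Constrained Boundary Control Problems of Semilinear Parabolic Equations, SIAM J. Control Optim., Vol. 35 (1997), p. 1297-1327.

[3] E. Casas, B. Vexler, E. Zuazua, Sparse Initial Data Identification for Parabolic PDE and its Finite Element Approximations, Math. Control Relat. Fields, Vol. 5 (2015), p. 377-399.

[4] E. Casas, D. Wachsmuth, A Note on Existence of Solutions to Control Problems of Semilinear Partial Differential Equations, SIAM J. Control Optim., Vol. 61 (2023); arXiv:2203.12996.

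[5] P. Castro, J. C. De los Reyes, I. Neitzel, Analysis of Four-Dimensional Variational Data Assimilation Problems in Low Regularity Spaces, arXiv:2303.00847.

[6] T. Coulhon, A. Sikora, Gaussian Heat Kernel Upper Bounds via the Phragmén-Lindelöf Theorem, Proc. London Math. Soc., Vol. 96 (2008), p. 507-544.

[7] A. F. M. ter Elst, M. F. Wong, Hölder Kernel Estimates for Robin Operators and Dirichlet-to-Neumann Operators, J. Evol. Equ., Vol. 20 (2020); arXiv:1910.07431.

[8] L. C. Evans, "Partial Differential Equations", second edition, Amer. Math. Soc., Providence, 2010.

[9] D. Leykekhman, B. Vexler, D. Walter, Numerical Analysis of Sparse Initial Data Identification for Parabolic Problems, ESAIM Math. Model. Numer. Anal., Vol. 54 (2020); arXiv:1905.01226.

[10] B. Manià, Sopra un esempio di Lavrentieff, Boll. Un. Mat. Ital., Vol. 13 (1934), p. 147-153.

[11] T. Ransford, "Potential Theory in the Complex Plane", Cambridge University Press, Cambridge, 1995.

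[12] J. P. Raymond, H. Zidani, Hamiltonian Pontryagin's Principles for Control Problems Governed by Semilinear Parabolic Equations, Appl. Math. Optim., Vol. 39 (1999), p. 143-177.

[13] J. P. Raymond, H. Zidani, Pontryagin's Principle for State-Constrained Control Problems Governed by Parabolic Equations with Unbounded Controls, SIAM J. Control Optim., Vol. 36 (1998), p. 1853-1879.

[14] E. M. Stein, "Singular Integrals and Differentiability Properties of Functions", Princeton University Press, Princeton, 1970.
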